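# Interpolants with one inequality and integer coefficients for rational quasi-concave polynomial systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that two mutually contradictory conjunctions of quasi-concave polynomial inequalities (strict or nonstrict) and arbitrary polynomial disequations, with real variables and rational coefficients, always have an interpolant that is a single polynomial inequality with integer coefficients. The formulas may have local variables, and their solution sets may be unbounded and may touch. For $n$ variables and input degree $D$, the interpolant has degree at most $(2D+1)^{2n+1}$. For $D\ge2$, degree $D^{\Omega(n)}$ is necessary in the worst case, even if many atoms are allowed. The proof uses a generalization of Motzkin's transposition theorem whose coefficients lie in a number field with exactly one real embedding. For the combination with uninterpreted functions (*EUF*), we obtain quantifier-free interpolants with linearly many atoms. These may need irrational constants, and we determine the smallest field of constants that always suffices.

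## 1 Introduction

Interpolants have been a standard source of candidate invariants since McMillan's work [14]. For conjunctions of rational linear inequalities, Motzkin's transposition theorem yields an interpolant consisting of one inequality with integer coefficients [17].

Gan, Dai, Xia, Zhan, Kapur and Chen [9] extended Motzkin's theorem to concave quadratic (CQ) inequalities under a condition called NSOSC, which gives an interpolant with one atom. Without that condition, their algorithm eliminates variables recursively and returns a nested Boolean combination of quadratic inequalities. Its coefficients are real solutions of semidefinite programs, and the procedure becomes incomplete when these are computed numerically [9, Remark 1]. No method of rounding can repair this.

*Example 1.* Let $\theta=\sqrt[3]2$, and let $\pi(y_1,y_2)$ be the CQ formula
$$y_2-y_1^2\ge0\ \wedge\ 2y_1-y_2^2\ge0\ \wedge\ 2y_1+y_2-4-(y_1-y_2)^2\ge0 .$$
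The three polynomials vanish at $(\theta,\theta^2)$. Their combination with the positive weights $2\theta-1,\ \theta^2-1,\ 1$ is strictly concave and has zero gradient there, so $\pi$ has no other solution. Every interpolant for $\pi(y_1,y_2)\wedge x>y_1$ and $\pi(z_1,z_2)\wedge x\le z_1$ is therefore equivalent to $x>\theta$. No Boolean combination of rational quadratic inequalities expresses this, but $x^3-2>0$ does.

We prove that a single integer inequality always suffices (Theorem 4). This strengthens the existence theorem of [9] in three ways.

1. The polynomials may have any degree and need only be quasi-concave. Arbitrary polynomial disequations are also allowed.
2. The interpolant has one atom, with no condition such as NSOSC.
3. Its coefficients lie in the field generated by the input coefficients.

The price is exponential degree, which is unavoidable over $\mathbb Q$ even for CQ inputs (Theorem 5). Our algorithm is exact and complete, but it is not a polynomial-time algorithm. For the combination with *EUF*, the algorithm of [9] expands Horn clauses into disjunctive normal form. We use only two additional atoms per function application (Theorem 6).

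For general polynomials, Dai et al. [8] treated formulas without local variables. Gan et al. [10] obtained a single rational inequality for nonstrict formulas satisfying the Archimedean condition. There the two sets are compact and disjoint, so a real separator can be perturbed. Wu et al. [22] allow unbounded sets whose closures are disjoint, also at infinity, and their interpolants may contain a square root. Neither existence theorem covers touching sets. Okudono et al. [15] address touching sets by rounding and validation, without a guarantee of success. Cylindrical decomposition [13] is complete, but produces Boolean combinations. Separation by real polynomials is studied in [1,3], and the recent alternative theorems in [11,12] concern certificates with real coefficients.

Section 2 contains preliminaries, and Section 3 linearizes quasi-concave inequalities. Section 4 proves the transposition theorem, the main theorem and the lower bounds. Section 5 treats *EUF*. Section 6 shows that convexity of the individual constraint sets is not enough, and Section 7 concludes.

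## 2 Preliminaries

Fix a subfield $F\subseteq\mathbb R$. The main case is $F=\mathbb Q$, while $F=\mathbb R$ is the setting of [9]. The variables $w=(w_1,\dots,w_n)$ range over $\mathbb R$, and $D\ge1$ bounds the degrees of the input inequalities. We write $|\cdot|$ for the Euclidean norm, $\operatorname{aff}S$ for the affine hull of $S$, and $a^\pm=\max(\pm a,0)$.

**Definition 1.** Let $\phi\wedge\psi\models\bot$. An *interpolant* for $\phi$ and $\psi$ is a formula $J$ in their common symbols such that $\phi\models J$ and $J\wedge\psi\models\bot$.

We use four standard facts about nonempty convex sets.

- **(C1)** If a closed convex set contains a ray, it contains the parallel ray from each of its points [16, Thm. 8.3]. The direction of such a ray is a *recession direction*.
- **(C2)** The linear forms bounded above on a closed convex set span the annihilator of the space of directions of its lines [16, Cor. 14.2.1].
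- **(C3)** If a family of closed convex sets has no common point and no common recession direction, then some finite subfamily has no common point [16, Cor. 21.3.2].
- **(C4)** A convex set $S$ has interior in $\operatorname{aff}S$. Hence a polynomial vanishing on $S$ vanishes on $\operatorname{aff}S$, and a product of polynomials vanishes on $S$ only if one factor does.

### 2.1 Motzkin's transposition theorem

Two special cases are needed.

**Theorem 1 (see [19]).** Let $K\subseteq\mathbb R$ be a field.

1. If $a_1,\dots,a_m\in K[w]$ are affine and $\bigwedge_i a_i\ge0$ is unsatisfiable, then $\sum_i\mu_ia_i+1\equiv0$ for some nonnegative $\mu_i\in K$.
2. Let the subspace $V$ and the linear forms $\tau_1,\dots,\tau_m$ be defined over $K$. If no $v\in V$ makes all $\tau_i(v)$ positive, then $\sum_i\mu_i\tau_i$ vanishes on $V$ for some nonnegative $\mu_i\in K$, not all zero.

### 2.2 Solitary numbers

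**Definition 2.** A real number algebraic over $F$ is *solitary* if its minimal polynomial over $F$ has no other real root.

**Lemma 1.** Let $K\subseteq\mathbb R$ be a finite extension of $F$. If $K$ has only one $F$-embedding into $\mathbb R$, then all its elements are solitary. The solitary numbers form a field.

*Proof.* Nonreal embeddings come in conjugate pairs, so $[K:F]$ is odd. For $\alpha\in K$, a primitive element of $K$ over $F(\alpha)$ therefore has odd degree. Thus every real $F$-embedding of $F(\alpha)$ extends to a real embedding of $K$, and must fix $\alpha$. Finally, a field generated by two solitary numbers has only one real $F$-embedding, so the first assertion applies to it. ∎

## 3 Quasi-concave polynomials and their linearization

**Definition 3.** A polynomial $f$ is *quasi-concave* if $\{f\ge c\}$ is convex for every $c\in\mathbb R$. Put
$$C(f)=\{w:f(w)\ge0\},\qquad L(f)=\{v:\partial_vf\equiv0\}.$$

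Every concave polynomial is quasi-concave, and so are $\pm(w_1^3-2)$. If $f\in F[w]$, the subspace $L(f)$ is defined over $F$. A linear form vanishing on $L(f)$ involves only variables that occur in $f$.

The next lemma is known (cf. [4]).

**Lemma 2.** Let $f$ be quasi-concave.

(a) If $f$ is bounded below on a line with direction $v$, then $v\in L(f)$. In particular, this holds if $f$ is constant on a segment with direction $v$.

(b) If $C(f)\neq\emptyset$ has a recession direction $v\notin L(f)$, then $f(w+tv)\to+\infty$ as $t\to+\infty$, for every $w$.

*Proof.* (a) Let $c$ be the lower bound. For any $w$, (C1) applied to $\{f\ge\min(c,f(w))\}$ shows that $f(w+tv)$ is bounded below. If it were nonconstant, it would tend to $+\infty$ in both directions, contrary to quasi-concavity.

(b) In the same way, $f(w+tv)$ is bounded below for $t\ge0$. It is nonconstant by (a). ∎

### 3.1 Linearization

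The gradient of $f$ may vanish on the boundary of $C(f)$, so we linearize by means of the lowest homogeneous part. Related facts are the description of quasi-convex polynomials of odd degree in [2] and the error bound with exponent $1/D$ for convex polynomials in [24].

**Lemma 3.** Let $f\in F[w]$ be quasi-concave of degree at most $D$. Suppose that $f(w^*)=0$ and that $f$ is positive somewhere. There are a linear form $\tau$ over $F(w^*)$ and a constant $c$ such that:

(a) if $\tau(v)>0$, then $f(w^*+\varepsilon v)>0$ for all small $\varepsilon>0$;

(b) if $f(w^*+v)\ge0$, then
$$\tau(v)\ge0\quad\text{and}\quad \operatorname{dist}(v,L(f))\le c\big(\tau(v)+\tau(v)^{1/D}\big).\tag{1}$$

In particular, $\tau$ vanishes on $L(f)$.

*Proof.* Translate $w^*$ to $0$, so that the coefficients lie in $F(w^*)$. If $0$ were interior to $C(f)$, a line through $0$ on which $f\not\equiv0$ would carry positive values on both sides of $0$. This contradicts quasi-concavity. Hence $C(f)\subseteq\{\tau\ge0\}$ for some real linear form $\tau\ne0$.

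Let $g$ be the lowest nonzero homogeneous part of $f$, and let $e$ be its degree. It is quasi-concave, being the limit of $\varepsilon^{-e}f(\varepsilon v)$ as $\varepsilon\downarrow0$. It is nonpositive on $\{\tau\le0\}$. It is also nonnegative on the open set $\{f>0\}$, hence positive at some $v$ with $\tau(v)>0$. Therefore $e$ is odd and $g$ vanishes on $\ker\tau$.

Lemma 2(a) now gives $g=\gamma\tau^e$ with $\gamma>0$, which proves (a). Some partial derivative of $g$ of order $e-1$ is a nonzero multiple of $\tau$. After a positive rescaling, $\tau$ is thus defined over $F(w^*)$.

For (b), restrict to $L(f)^\perp$, so that we may assume $L(f)=0$. We have $f\le0$ on $\ker\tau$. For a unit vector $u\in\ker\tau$, quasi-concavity makes $t\mapsto-f(tu)$ nondecreasing for $t\ge0$. Its value at $1$ is positive by Lemma 2(a), and is at least some $c_0>0$ independent of $u$, by compactness. Lagrange interpolation at the nodes $0,t/D,\dots,t$ gives
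$$c_0\le-f(u)\le(D+1)(D/t)^D\,(-f(tu))\qquad(0<t\le1).$$
Hence $-f(u)\ge c_1|u|^D$ for all $u\in\ker\tau$ with $|u|\le1$, where $c_1>0$.

Let $v\in C(f)$ with $|v|\le1$, and let $u$ be its orthogonal projection onto $\ker\tau$. As $f$ is Lipschitz on the unit ball,
$$c_1|u|^D\le f(v)-f(u)\le c_2\tau(v).$$
Since $|v-u|$ is a constant multiple of $\tau(v)$, it follows that $|v|^D\le c_3\tau(v)$. If instead $v\in C(f)$ and $|v|>1$, apply this to $v/|v|\in C(f)$ to get $|v|\le c_3\tau(v)$. The two estimates give (1). ∎

### 3.2 The field of definition of the solution set

Rational convex inequalities can have only irrational solutions, as in Example 1 and [20, App. C]. The next lemma restricts the irrationalities that can be forced. Its degree bound uses a standard deformation (cf. [5]).

**Lemma 4.** Let $f_1,\dots,f_m\in F[w]$ be quasi-concave of degree at most $D$, with $S=\bigcap_iC(f_i)\ne\emptyset$. Put
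$$I=\{i:f_i\text{ vanishes on }S\},\qquad W=\bigcap_{i\in I}L(f_i).$$
There is a point $w^*$ such that
$$\operatorname{aff}S=\bigcap_{i\in I}C(f_i)=w^*+W,$$
the field $K=F(w^*)$ has degree at most $(2D+1)^n$ over $F$, and $K$ has only one $F$-embedding into $\mathbb R$.

*Proof.* By (C4), some $a\in S$ has $f_i(a)>0$ for all $i\notin I$. The convex set $\bigcap_{i\in I}C(f_i)$ agrees with $S$ near $a$, so it lies in $\operatorname{aff}S$. Conversely, each $f_i$ with $i\in I$ vanishes on $\operatorname{aff}S$. Both sets therefore equal the common real zero set of these polynomials. By Lemma 2(a), this set is a coset of $W$.

Let $w^*$ be its point in $W^\perp$, and choose linear forms $\lambda_j$ over $F$ that define $W^\perp$. Then $w^*$ is the only real zero of
$$R=\sum_{i\in I}f_i^2+\sum_j\lambda_j^2\in F[w].$$

For $\varepsilon>0$, let $w_\varepsilon$ minimize $R+\varepsilon\sum_jw_j^{2D+2}$. Comparison with $w^*$ shows that $w_\varepsilon$ stays bounded and that $R(w_\varepsilon)\to0$. Thus $w_\varepsilon\to w^*$ as $\varepsilon\to0$.

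The critical point equations express each $w_j^{2D+1}$ as $\varepsilon^{-1}$ times a polynomial over $F$ of smaller degree. Consider the vector of the $(2D+1)^n$ monomials with all exponents at most $2D$, evaluated at $w_\varepsilon$. For any linear form $\lambda$ over $F$, reduction by these equations shows that it is an eigenvector, with eigenvalue $\lambda(w_\varepsilon)$, of a fixed matrix over $F[\varepsilon^{-1}]$.

Multiply the characteristic polynomial by the least power of $\varepsilon$ that clears denominators, and let $\varepsilon\to0$. The result is a nonzero polynomial over $F$, of degree at most $(2D+1)^n$, with root $\lambda(w^*)$. Hence $w^*$ is algebraic, and choosing $\lambda(w^*)$ to be a primitive element gives the degree bound.

A real $F$-embedding of $K$ sends $w^*$ to a real zero of $R$. It therefore fixes $w^*$. ∎

## 4 Generating interpolants for quasi-concave polynomial inequalities

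**Problem 1.** Let $w=(x,y,z)$, where $x=(x_1,\dots,x_d)$, and let
$$\phi(x,y)=\bar\phi\wedge\bigwedge_{j\le r}h_j\ne0,\qquad\psi(x,z)=\bar\psi\wedge\bigwedge_{j>r}h_j\ne0,$$
where
$$\bar\phi=\bigwedge_{i\in\Phi}f_i\ge0,\qquad\bar\psi=\bigwedge_{i\in\Psi}f_i\ge0 .$$
Here $\Phi,\Psi$ partition $\{1,\dots,m\}$, the $f_i\in F[w]$ are quasi-concave of degree at most $D$, and the $h_j$ are arbitrary polynomials. Given that $\phi\wedge\psi\models\bot$, find an interpolant.

A strict inequality $g>0$ is entered as $g\ge0\wedge g\ne0$. Write $C_i=C(f_i)$, $L_i=L(f_i)$ and $S=\bigcap_iC_i$.

We first generalize Motzkin's theorem. Part (B) follows the pattern of facial reduction [7], while keeping track of the coefficient field.

**Theorem 2.**

(A) If $S=\emptyset$, there are affine $a_i\in F[w]$, each involving only variables of $f_i$, such that $f_i\ge0\models a_i\ge0$ and $\sum_ia_i+1\equiv0$.

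(B) If $S\ne\emptyset$, take $I,w^*,K$ from Lemma 4. There is a partition $I=I_0\cup\dots\cup I_k$, with $I_0$ possibly empty and $k\le n+1$, that has the following properties.

- For $i\in I_0$, we have $C_i=w^*+L_i$.
- For $i\in I\setminus I_0$, there is a linear form $\tau_i$ over $K$ satisfying Lemma 3 for $f_i$.
- There are linear forms $\beta_{ij}$ over $K$, vanishing on $L_i$, such that
$$\sum_{i\in I_j}\tau_i+\sum_{i\in I_0\cup\dots\cup I_{j-1}}\beta_{ij}\equiv0\qquad(j=1,\dots,k).\tag{2}$$

*Proof.* (A) Pass to a minimal unsatisfiable subsystem, and put $a_i=0$ for the discarded indices. If only one inequality remains, take $a_i=-1$ for it. Otherwise all remaining $C_i$ are nonempty.

Every common recession direction $v$ of these sets lies in $U=\bigcap_iL_i$. If it did not, the inequalities with $v\in L_i$ would form a proper subsystem and have a solution. Moving that solution far along $v$ would satisfy the others too, by Lemma 2(b).

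Next, $C_i$ is the intersection of the closed half-spaces over $F$ that contain it. Indeed, let $a\notin C_i$, and take a linear form $\lambda$ with $\sup_{C_i}\lambda<\lambda(a)$. By (C2) and Lemma 2(a), the annihilator of $L_i$ has a basis of forms bounded above on $C_i$. Adding small positive multiples of these to $\lambda$ gives a relatively open set of strictly separating forms. Since $L_i$ is defined over $F$, one of them has coefficients in $F$. A rational constant term then gives a half-space containing $C_i$ but not $a$.

All these half-spaces are invariant under $U$. Within $U^\perp$ they have no common point and no common recession direction. By (C3), finitely many of them are inconsistent. Apply Theorem 1(1) and collect the terms belonging to each $i$.

(B) Let $I_0$ consist of the $i\in I$ for which $f_i\le0$ everywhere. For these, $C_i=w^*+L_i$ by Lemma 2(a). For the other $i\in I$, take $\tau_i$ from Lemma 3.

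Suppose that $I_0,\dots,I_{j-1}$ have been chosen and that a nonempty set $I'\subseteq I$ of indices remains. Put $V_{j-1}=\bigcap_{i\in I\setminus I'}L_i$. No $v\in V_{j-1}$ has $\tau_i(v)>0$ for all $i\in I'$. Otherwise, for small $\varepsilon>0$, the point $w^*+\varepsilon v$ would lie in $\bigcap_{i\in I}C_i=\operatorname{aff}S$ and would make each $f_i$ with $i\in I'$ positive.

Theorem 1(2) gives multipliers $\mu_i\in K$ for $i\in I'$. Choose them with maximal support, call the support $I_j$, and replace $\tau_i$ by $\mu_i\tau_i$ for $i\in I_j$. The annihilator of an intersection of subspaces is the sum of their annihilators, so (2) follows by linear algebra over $K$.

If another step follows, then $V_j\ne V_{j-1}$, since otherwise its multipliers could be added to the present ones to enlarge the support. Thus $V_0\supsetneq\dots\supsetneq V_{k-1}$, and $k\le n+1$. ∎

The interpolants in this section and the next come from the following separation theorem.

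**Theorem 3.** For any $\bar\phi,\bar\psi$ of the form in Problem 1, contradictory or not, there is $q\in F[x]$ of degree at most $(2D+1)^{2n+1}$ such that:

1. $\bar\phi\models q\ge0$ and $\bar\psi\models q\le0$;
2. every solution $(x,y)$ of $\bar\phi$ with $q(x)=0$ extends to a point of $\operatorname{aff}S$, and so does every solution $(x,z)$ of $\bar\psi$ with $q(x)=0$.

If $S=\emptyset$, then $q$ can be chosen affine.

The proof occupies Sections 4.1–4.3.

### 4.1 Base case: the nonstrict parts are contradictory

If $S=\emptyset$, use Theorem 2(A) and put
$$q=\tfrac12+\sum_{i\in\Phi}a_i=-\tfrac12-\sum_{i\in\Psi}a_i .$$
The first expression is free of $z$ and the second is free of $y$, so $q\in F[x]$. Moreover, $\bar\phi\models q>0$ and $\bar\psi\models q<0$.

### 4.2 General case: a family of separators over $K$

Let $S\ne\emptyset$. Use Theorem 2(B), and write $w^*=(x^*,y^*,z^*)$ and $N=[K:F]$.

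Let $\ell_j$ be the sum of the terms of (2) with $i\in\Phi$. Then $-\ell_j$ is the sum of those with $i\in\Psi$. Hence $\ell_j$ is a linear form in $x$ alone.

Put $L_\phi=\bigcap_{i\in I\cap\Phi}L_i$, and let $Z_\phi$ be its projection to the $x$-coordinates. Define $L_\psi$ and $Z_\psi$ likewise. These spaces are defined over $F$, and every $\ell_j$ vanishes on both $Z_\phi$ and $Z_\psi$. Choose linear forms **over $F$** such that
$$u_1,\dots,u_a\ \text{ define } Z_\psi,\qquad u_{a+1},\dots,u_b\ \text{ define } Z_\phi,\qquad b\le2d .$$

Let $\delta$ be the odd member of $\{D,D+1\}$. Put $e_j=\delta^{j-1}$ and $E=\delta^k+1$, so that each $e_j$ is odd and $E$ is even. For a positive integer $M$ and $t\in T=\{1,\dots,2dN+1\}$, define, with $\xi=x-x^*$,
$$
\begin{aligned}
r_t(\xi)&=\sum_{l\le a}t^lu_l(\xi)^E-\sum_{l>a}t^lu_l(\xi)^E,\\
P_t(x)&=\sum_{j=1}^kM^{k+1-j}\,\ell_j(\xi)^{e_j}\,(1+|\xi|^2)^{(E+1-e_j)/2}+r_t(\xi).
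\end{aligned}\tag{3}
$$
Then $P_t\in K[x]$ and $\deg P_t\le\delta^k+2$.

Combining inequalities through dominating powers is a familiar device in semialgebraic separation [3]. The exponents multiply along the chain, as in Sturm's error bounds [21]. The parameter $t$ will be used in Section 4.3.

**Lemma 5.** For all sufficiently large $M$ and all $t\in T$, the polynomial $P_t$ has properties 1 and 2 of Theorem 3.

*Proof.* Exchanging $\phi$ with $\psi$ and $P_t$ with $-P_t$ leaves the following argument unchanged, so we treat only $\bar\phi$.

Let $w$ satisfy $\bar\phi$. Put $s=(1+|\xi|^2)^{1/2}$ and $v=(w-w^*)/s$. By convexity, $w^*+v\in C_i$ for $i\in I\cap\Phi$. The $x$-part of $v$ has norm less than $1$. In the rest of the proof, $\ell_j,u_l,r_t$ are evaluated at this $x$-part, and $c$ denotes constants independent of $w$, $M$ and $t\in T$.

Define
$$\rho_j=\sum_{i\in\Phi\cap(I_0\cup\dots\cup I_j)}\operatorname{dist}(v,L_i),\qquad \eta_j=\sum_{i\in\Phi\cap I_j}\tau_i(v).$$
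Then $\rho_0=0$, each summand of $\eta_j$ is nonnegative, and $|\ell_j-\eta_j|\le c\rho_{j-1}$. Together with (1), this gives
$$\ell_j^-\le c\rho_{j-1},\qquad \eta_j\le\ell_j^++c\rho_{j-1},\qquad\rho_j\le\rho_{j-1}+c(\eta_j+\eta_j^{1/D}).$$
The $\ell_j$ are bounded, so induction bounds every $\eta_j$ and $\rho_j$ by a constant. Since $\delta\ge D$, we obtain
$$\rho_j^\delta\le c(\ell_j^++\rho_{j-1}).$$

Put $H_j=\sum_{i\le j}(\ell_i^+)^{e_i}$. Raising the last inequality to the power $e_j$ and using induction yields
$$\rho_j^{\,e_{j+1}}\le cH_j,\qquad(\ell_j^-)^{e_j}\le cH_{j-1}.\tag{4}$$
As the $e_j$ are odd, for $M\ge ck$ we get
$$G:=\sum_jM^{k+1-j}\ell_j^{e_j}\ \ge\ \sum_jM^{k+1-j}\big((\ell_j^+)^{e_j}-cH_{j-1}\big)\ \ge\ (M-ck)H_k\ \ge\ 0 .$$

For $l>a$, the form $u_l$ vanishes on $L_\phi$. It is therefore a sum of forms vanishing on the individual $L_i$ with $i\in I\cap\Phi$, so $|u_l|\le c\rho_k$. By (4) and the boundedness of $\rho_k$, we have $u_l^E\le cH_k$. Since $s\ge1$, it follows for large $M$ that
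$$s^{-E}P_t(x)=sG+r_t\ \ge\ H_k+\sum_{l\le a}u_l^E\ \ge\ 0 .$$

If $P_t(x)=0$, then $H_k=0$ and $\xi\in Z_\psi$. By (4), $\rho_k=0$, so $w-w^*\in L_\phi$. Membership in $L_\phi$ does not depend on the $z$-coordinates, and membership in $L_\psi$ does not depend on the $y$-coordinates. As $\xi\in Z_\psi$, we can change $z$ so that $w-w^*\in L_\phi\cap L_\psi=W$. This is the required point of $\operatorname{aff}S$. ∎

### 4.3 Descent from $K$ to $F$

Fix $M$ as in Lemma 5. Let $\sigma$ range over the $F$-embeddings of $K$ into $\mathbb C$, acting on coefficients, and put
$$q=\sum_{t\in T}\ \prod_\sigma\sigma P_t.\tag{5}$$
Each product is a norm, so $q\in F[x]$. Moreover,
$$\deg q\le(2D+1)^n\big((D+1)^{n+1}+2\big)\le(2D+1)^{2n+1}.$$

We pair complex conjugate factors, as in Scheiderer's norm construction [18]. By Lemma 4, only the identity embedding is real. For real $x$ we therefore have
$$q(x)=\sum_{t\in T}P_t(x)\prod_{\sigma\ne\mathrm{id}}|(\sigma P_t)(x)|.\tag{6}$$
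This proves property 1. For property 2, we must show that the conjugate factors create no new zeros of the sum.

Let $(x,y)$ be a solution of $\bar\phi$ that does not extend to a point of $\operatorname{aff}S$. By Lemma 5, $P_t(x)>0$ for all $t\in T$. Every term of (3) vanishes when $\xi\in Z_\phi\cap Z_\psi$, so $u_l(x)\ne u_l(x^*)$ for some $l$.

The number $u_l(x^*)$ is solitary by Lemma 1. Each of its conjugates is thus either itself or nonreal, and none equals $u_l(x)$. Since $u_l$ has coefficients in $F$, the coefficient of $t^l$ in $(\sigma P_t)(x)$ is
$$\pm\big(u_l(x)-\sigma(u_l(x^*))\big)^E\ne0 .$$
For each $\sigma$, at most $2d$ values of $t$ therefore make $(\sigma P_t)(x)$ vanish. As $|T|>2dN$, some term of (6) is positive, and $q(x)>0$. The argument for $\bar\psi$ is symmetric. This completes the proof of Theorem 3. ∎

### 4.4 The main theorem and the algorithm

**Theorem 4.** Every instance of Problem 1 has an interpolant of the form $q>0$ or $q\ge0$, where $q\in F[x]$ and $\deg q\le(2D+1)^{2n+1}$. If $F=\mathbb Q$, we may take $q\in\mathbb Z[x]$.

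*Proof.* Take $q$ from Theorem 3. If $S=\emptyset$, then $q>0$ is an interpolant.

Otherwise $\prod_jh_j$ vanishes on $S$, because $\phi\wedge\psi\models\bot$. By (C4), some $h_j$ vanishes on $\operatorname{aff}S$. If it belongs to $\phi$, then property 2 gives $\phi\models q\ne0$, so $q>0$ is an interpolant. If it belongs to $\psi$, then $\psi\models q<0$, so $q\ge0$ is an interpolant. Over $\mathbb Q$, multiply $q$ by a positive common denominator. ∎

For $F=\mathbb Q$, the construction gives the following algorithm. All tests use a decision procedure for real closed fields [5].

> **Algorithm 1.**
> 1. If $S=\emptyset$, enumerate affine $q\in\mathbb Z[x]$ until $q>0$ is an interpolant, and return it.
> 2. Compute $I$, $w^*$ and $K$ as in Lemma 4.
> 3. Compute the $\tau_i$ from Taylor expansions at $w^*$, and the identities (2) by linear programming over $K$.
> 4. For $M=1,2,4,\dots$, form $q$ by (3) and (5) and clear denominators. Return $q>0$ or $q\ge0$ as soon as one of them is an interpolant.

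Each output is tested, so the algorithm is sound. It terminates by Section 4.1, Lemma 5 and the proof of Theorem 4.

### 4.5 Lower bounds on the degree

From now on $F=\mathbb Q$. We first show that every solitary number already arises from CQ inequalities.

**Lemma 6.** Let $\alpha$ be solitary of degree $2e-1$. There is a conjunction $\pi_\alpha(y_1,\dots,y_e)$ of nonstrict rational CQ inequalities whose only solution is $a=(\alpha,\alpha^2,\dots,\alpha^e)$.

*Proof.* Let $\mu(X)$ be the monic minimal polynomial of $\alpha$. Let $\mathcal V$ be the space of real polynomials $Q$ of degree at most $2$ for which $\mu$ divides $Q(X,\dots,X^e)$. It is defined over $\mathbb Q$, and its members vanish at $a$.

The polynomial $\nu=\mu/(X-\alpha)$ is positive on $\mathbb R$. For small $\varepsilon>0$, the polynomial $\nu-\varepsilon\sum_{j<e}X^{2j}$ is nonnegative, hence a sum of squares. So $\nu$ has a positive definite Gram matrix $B$ in the basis $1,\dots,X^{e-1}$. With $y_0=1$, put
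$$Q_0=\sum_{0\le i,j<e}B_{ij}(y_{i+1}-\alpha y_i)(y_{j+1}-\alpha y_j).$$
Its Hessian is positive definite and $\nabla Q_0(a)=0$. It lies in $\mathcal V$, since $Q_0(X,\dots,X^e)=(X-\alpha)\mu$.

The space $\mathcal V$ also contains $y_{j+1}-y_1y_j$ for $1\le j<e$, and a polynomial that restricts to $\mu$ on the curve $(X,\dots,X^e)$. Their gradients at $a$ span $\mathbb R^e$, because $\mu'(\alpha)\ne0$. Choose $Q_j\in\mathcal V$ whose gradient at $a$ is the $j$th unit vector.

For small $\varepsilon>0$, take rational members of $\mathcal V$ sufficiently close to the $2e$ polynomials $Q_0\pm\varepsilon Q_j$. They are convex and vanish at $a$. For every $y\ne a$, one of them has positive derivative at $a$ in the direction $y-a$, and so is positive at $y$. Let $\pi_\alpha$ state that all of them are nonpositive. ∎

**Theorem 5.** For every $k\ge1$ there are rational instances of Problem 1 with one common variable, and with a linear interpolant over $\mathbb R$, for which every quantifier-free interpolant over $\mathbb Q$ contains a polynomial of degree at least

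1. $D^k$, where $D\ge3$ is any given odd number and $n=2k+1$;
2. $3^k$, where the input consists of CQ inequalities and $n=4k+1$.

*Proof.* Let $p_1,\dots,p_k$ be distinct primes, and put $\alpha=\sum_jp_j^{1/D}$. The field generated by these real roots has degree $D^k$ [6]. An embedding into $\mathbb C$ multiplies each root by a root of unity. Taking real parts shows that only the identity fixes $\alpha$. Thus $\alpha$ has degree $D^k$.

For the first assertion, take
$$\phi=\bigwedge_jy_j^D-p_j\ge0\ \wedge\ x>\sum_jy_j,\qquad\psi=\bigwedge_jp_j-z_j^D\ge0\ \wedge\ x\le\sum_jz_j .$$
Every interpolant is equivalent to $x>\alpha$. Its truth value changes at $\alpha$, so it contains a nonzero polynomial with root $\alpha$.

For the second assertion, use cube roots and fix each of them, on each side, by Lemma 6 with $e=2$. ∎

For $D\ge2$, the worst-case degree of integer interpolants is therefore $D^{\Theta(n)}$, whether one atom or arbitrarily many are allowed.

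## 5 Combination with uninterpreted function symbols

### 5.1 Problem formulation

**Problem 2.** Find an interpolant for mutually contradictory $\phi$ and $\psi$, each consisting of a rational arithmetic part of the form in Problem 1 and a list of *definitions* $b=\omega(a)$. Here $\omega$ is an uninterpreted symbol, $b$ is a variable and $a$ is a tuple of variables. Let $p$ be the total number of definitions.

This is the flattened and purified form used in [9], with a larger class of arithmetic parts. We use separating terms as in [17,23].

### 5.2 The combination theorem

**Theorem 6.**

1. Every instance of Problem 2 has a quantifier-free interpolant with at most $2p+1$ atoms. Each atom is an integer polynomial inequality in common terms. Irrational constants occur only inside arguments of uninterpreted symbols, and all of them are solitary.
2. If a field $F'\subseteq\mathbb R$ omits a solitary number, then some instance with CQ arithmetic parts has no quantifier-free interpolant with constants in $F'$.

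*Proof.* (1) We maintain a partition of the definitions into classes, initially singletons. Definitions in the same class have the same symbol, and their arguments and values agree throughout $S$. We use induction on the number of classes.

If the arithmetic parts are contradictory, Theorem 4 gives one atom. Otherwise $S\neq\emptyset$, and no $h_j$ vanishes on all of $S$.

In that case there are definitions $b=\omega(a)$ and $b'=\omega(a')$ in different classes such that $a=a'$ on $S$. If there were none, (C4) would give a point of $S$ satisfying all disequations at which all such pairs of arguments differ. The functions could then be chosen to satisfy every definition, contradicting $\phi\wedge\psi\models\bot$. The equation $a=a'$ also holds on $\operatorname{aff}S$. Take $q$ from Theorem 3.

If both definitions belong to $\phi$, then $\phi\wedge q=0$ entails $a=a'$, and hence $b=b'$. Put $\phi'=\phi\wedge b=b'$ and $\psi'=\psi$. The case where both belong to $\psi$ is symmetric.

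Suppose now that the first belongs to $\phi$ and the second to $\psi$. If $(x,y,z)$ and $(x,\tilde y,\tilde z)$ lie in $S$, then so does $(x,y,\tilde z)$. Hence $a$ has the same value at the first two points. Since $S$ has interior in $w^*+W$, every vector of $W$ with zero $x$-part has zero $a$-part. It follows that
$$a=a'=t(x)\quad\text{on }\operatorname{aff}S$$
for an affine map $t$ with rational linear part and constant terms in $\mathbb Q(w^*)$. These constants are solitary. By property 2 of Theorem 3,
$$\phi\wedge q=0\models b=\omega(t(x)),\qquad\psi\wedge q=0\models b'=\omega(t(x)).$$
Introduce a fresh common variable $c$, and put $\phi'=\phi\wedge b=c$ and $\psi'=\psi\wedge b'=c$.

In every case $\phi',\psi'$ form a rational instance in which the two classes can be merged. Let $J'$ be its interpolant, with $\omega(t(x))$ substituted for $c$ in the mixed case. Then $\phi\wedge q=0\models J'$ and $\psi\wedge q=0\models\neg J'$. Therefore
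$$q>0\ \vee\ (q\ge0\wedge J')$$
is an interpolant for $\phi$ and $\psi$. Each merge adds two atoms, which gives the bound.

(2) Let $\alpha\notin F'$ be solitary, and take
$$\phi=\pi_\alpha(y)\wedge b=\omega(y_1)\wedge b>0,\qquad\psi=\pi_\alpha(z)\wedge b'=\omega(z_1)\wedge b'\le0 .$$
There are no common variables, so a quantifier-free interpolant is ground. Interpret $\omega$ first as the indicator function of $\{\alpha\}$ and then as the zero function. The formula $\phi$ is satisfiable in the first interpretation and $\psi$ in the second, so an interpolant must distinguish them. But by induction, every ground term over $F'$ has the same value in both interpretations, and that value lies in $F'$. ∎

The solitary numbers thus form the smallest field of constants that suffices for all instances of Problem 2. The same is true for its CQ instances.

## 6 Beyond quasi-concave polynomials

Theorem 4 fails if we require only that each inequality define a convex set.

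*Example 2.* Let $\theta=\sqrt[3]2$ and $\ell=x_1+\theta x_2+\theta^2x_3$. Consider
$$
\begin{aligned}
\phi&=\ y_1^3\le2x_2^3\ \wedge\ y_2^3\le4x_3^3\ \wedge\ x_1+y_1+y_2>0,\\
\psi&=\ z_1^3\ge2x_2^3\ \wedge\ z_2^3\ge4x_3^3\ \wedge\ x_1+z_1+z_2\le0 .
\end{aligned}
$$
Each inequality defines a half-space, and the two projections are $\{\ell>0\}$ and $\{\ell\le0\}$. An interpolant consisting of one inequality must therefore have the form $q>0$, with $q$ divisible by $\ell$.

If $q$ is rational, it is also divisible by the conjugate $x_1+\zeta\theta x_2+\zeta^2\theta^2x_3$, where $\zeta$ is a primitive cube root of unity. Then $q$ vanishes at $(\theta^2,\theta,1)$, although $\ell=3\theta^2>0$ there. So no single rational inequality is an interpolant.

Quasi-concavity excludes this example because it makes the directions of contact rational. Only the position of the contact can then be irrational.

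## 7 Conclusion

Contradictory conjunctions of rational quasi-concave inequalities and polynomial disequations have interpolants with one inequality and integer coefficients, just as conjunctions of linear inequalities do. When the two sets touch, the affine hull of the contact has rational directions and is defined over a field with one real embedding. A sum of norms then removes the irrational coefficients without changing any required sign. With uninterpreted functions, linearly many atoms suffice, provided that solitary constants are admitted.

Our degree bounds differ by a constant factor in the exponent, and the best constant remains open. The lower bound concerns degree, so it does not exclude interpolants that are short when subterms are shared. We have not implemented the algorithm.

## References

1. F. Acquistapace, C. Andradas, F. Broglia. Separation of semialgebraic sets. *J. Amer. Math. Soc.* 12 (1999).
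2. A. A. Ahmadi, A. Olshevsky, P. A. Parrilo, J. N. Tsitsiklis. NP-hardness of deciding convexity of quartic polynomials and related problems. *Math. Program.* 137 (2013).
3. G. Averkov, L. Bröcker. Minimal polynomial descriptions of polyhedra and special semialgebraic sets. arXiv:1002.0921.
4. B. Bank, R. Mandel. *Parametric Integer Optimization*. Akademie-Verlag, 1988.
5. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
6. A. S. Besicovitch. On the linear independence of fractional powers of integers. *J. London Math. Soc.* 15 (1940).
7. J. M. Borwein, H. Wolkowicz. Facial reduction for a cone-convex programming problem. *J. Austral. Math. Soc.* 30 (1981).
8. L. Dai, B. Xia, N. Zhan. Generating non-linear interpolants by semidefinite programming. CAV 2013.
9. T. Gan, L. Dai, B. Xia, N. Zhan, D. Kapur, M. Chen. Interpolation synthesis for quadratic polynomial inequalities and combination with EUF. arXiv:1601.04802.
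10. T. Gan, B. Xia, B. Xue, N. Zhan, L. Dai. Nonlinear Craig interpolant generation. CAV 2020. arXiv:1903.01297.
11. F. Guo, Y. Guo, G. Li. Theorems of the alternative and nonnegativity certificates for systems of Jensen-type polynomials with universal quantifiers. arXiv:2611.23656.
12. H. Hu. An exact dual for second-order cone programming using only Lorentz-cone constraints. arXiv:2609.06757.
13. D. Jovanović, B. Dutertre. Interpolation and model checking for nonlinear arithmetic. CAV 2021.
14. K. L. McMillan. An interpolating theorem prover. *Theoret. Comput. Sci.* 345 (2005).
15. T. Okudono, Y. Nishida, K. Kojima, K. Suenaga, K. Kido, I. Hasuo. Sharper and simpler nonlinear interpolants for program verification. APLAS 2017.
16. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
17. A. Rybalchenko, V. Sofronie-Stokkermans. Constraint solving for interpolation. *J. Symbolic Comput.* 45 (2010).
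18. C. Scheiderer. Sums of squares of polynomials with rational coefficients. *J. Eur. Math. Soc.* 18 (2016).
19. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
20. L. Slot, D. Steurer, M. Wiedmer. Hesse's redemption: efficient convex polynomial programming. arXiv:2511.03440.
21. J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.* 10 (2000).
22. H. Wu, J. Wang, B. Xia, X. Li, N. Zhan, T. Gan. Nonlinear Craig interpolant generation over unbounded domains by separating semialgebraic sets. FM 2024. arXiv:2407.00625.
23. G. Yorsh, M. Musuvathi. A combination method for generating interpolants. CADE 2005.
24. Error bound for convex inequality systems via error-bound residual functions. arXiv:2612.36997.
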